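\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Collapse and Adaptation of the Hierarchical Gibbs Sampler\\
for Regularized Gaussian Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

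\begin{document}
\maketitle

\begin{abstract}
Regularized Gaussian distributions quantify uncertainty in linear inverse problems with samples that are exactly sparse. Everink, Dong and Andersen proposed to infer the regularization parameter with a Gibbs-type sampler that counts the dimension of the face containing each sample. We analyze this sampler for a known noise level, an injective forward operator and a polyhedral seminorm whose Gaussian complexity obeys power law bounds. For anisotropic total variation in dimension $d\ge2$ and operators that smooth by exactly $a<d-1$ derivatives, including denoising and complete-data X-ray tomography, the sampler collapses. As the mesh is refined, for any fixed image and noise level, the error of a stationary sample diverges and its number of flat regions is proportional to the number of pixels. We trace this to a factor of two. If the regularization term in the parameter update is halved, then for every $a>d/2-1$ the samples satisfy an oracle inequality with mesh-independent constants. In planar tomography, on fine enough meshes, they attain the minimax rate in the data norm over Sobolev classes of unknown smoothness in $(0,1]$. No divisor smaller than two works for all these operators. For the lasso with a diagonal operator with entries $j^{-a}$, the original sampler has a sharp transition at $a=1/2$.
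\end{abstract}

\section{Introduction}

Suppose that $x\in\R^n$ is to be recovered from data $b=Ax+\lambda^{-1/2}e$, where $A$ is linear and $e$ is standard Gaussian noise. The regularized Gaussian distribution of Everink, Dong and Andersen \cite{EDA} is the law of
\begin{equation}\label{eq:rg}
\argmin_{x\in\R^n}\Big\{\frac{\lambda}{2}\|Ax-\hat b\|^2+\gamma f(x)\Big\},
\qquad \hat b\sim\cN(b,\lambda^{-1}I).
\end{equation}
When $f$ is convex and piecewise linear, this law charges the low-dimensional faces on which $f$ is affine. For instance, total variation produces piecewise constant samples, which a posterior with a density cannot do. The method is available in the software described in \cite{implicit}.

Both the reconstruction and the reported uncertainty depend on $\gamma$. For positively homogeneous $f$ and injective $A$, it is proposed in \cite[Section 4]{EDA} to give $\gamma$ a Gamma hyperprior with shape $\alpha$ and rate $\beta$, and to alternate \eqref{eq:rg} with the update
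\begin{equation}\label{eq:update}
\gamma\sim\Gamma\big(\dim\F(x)+\alpha,\ f(x)/c+\beta\big),\qquad\text{with } c=1.
\end{equation}
Here $\F(x)$ is the set of points at which $f$ has the same subdifferential as at $x$. Its dimension is the number of nonzero entries for the lasso, and the number of connected flat regions for anisotropic total variation. Samplers of this type were introduced earlier for constraints in \cite{BH,projected}. Deterministic rules that divide a parameter count by the penalty go back to \cite{MacKay,Williams}.

In general, \eqref{eq:rg} and \eqref{eq:update} are not the conditionals of a joint distribution. Take $n=1$, $A=\lambda=1$, $f(x)=|x|$ and $b\neq0$. The ratio of the densities of \eqref{eq:rg} at $x>0$ and at $-x$ is $e^{2b(x+\gamma)}$. It depends on $\gamma$, while \eqref{eq:update} is the same for $x$ and $-x$. So there is no posterior that tells us what the sampler converges to, or whether it selects a sensible $\gamma$.

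This puts the sampler outside the existing theory. For Gaussian hierarchical models, the standard Gibbs sampler slows down under mesh refinement, but it has the correct target \cite{ABPS}. Adaptive rates for hierarchical Gaussian and Laplace-type priors are proved through Bayes' formula \cite{KSVZ,AS}. Nearly minimax total variation estimators can be calibrated by multiscale tests \cite{AM}, but these are point estimators. We know of no earlier analysis of the invariant distribution of \eqref{eq:rg}--\eqref{eq:update}.

We give such an analysis for every divisor $c>0$, assuming that $\lambda$ is known, $A$ is injective and $f$ is a polyhedral seminorm. Its starting point is that a sample dominated by noise satisfies
\begin{equation}\label{eq:intro}
2\dim\F(x)\approx\lambda\|A(x-x_0)\|^2+\gamma f(x),
\end{equation}
where $x_0$ is the truth. The factor two appears because $\hat b$ contains noise twice, once from the measurement and once from the perturbation. If the norm of the fitted noise behaves like $\gamma^{-\theta}$, then \eqref{eq:intro} suggests that one iteration multiplies $\gamma$ by $\frac c2(1+1/\theta)$. In planar tomography $\theta=2$, and for $c=1$ this factor is $3/4$.

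Under power law bounds on the fitted noise, we prove two theorems. If the factor is below one, then in high dimension the invariant distribution concentrates on samples whose face dimension and squared error are both of order at least $n$ (Theorem \ref{thm:collapse}). If $c=2$, the samples satisfy an oracle inequality whose constants do not depend on $n$ or on the truth (Theorem \ref{thm:oracle}). This holds at stationarity, and also for averages over a finite run started at a small $\gamma$. For complete-data planar tomography with total variation, the original sampler thus has no useful limit on fine meshes, while the sampler with $c=2$ adapts to the smoothness of the image at the minimax rate in the data norm.

Section \ref{sec:sparsity} makes \eqref{eq:intro} precise. Section \ref{sec:hier} proves the two theorems, and Section \ref{sec:app} applies them to the lasso and to total variation.

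\section{Regularized Gaussian samples}\label{sec:sparsity}

Subsection \ref{sub:general} fixes the setting and collects some basic estimates. Subsection \ref{sub:sparsity} uses them to count the dimension of the face of a sample.

\subsection{General theory}\label{sub:general}

The following assumption is in force throughout.

\begin{assumption}\label{as:model}
The map $A$ from $\R^n$ to a Euclidean or Hilbert space is linear and injective, and $f$ is a polyhedral seminorm on $\R^n$. The data are $b=b_0+\lambda^{-1/2}e$, where $b_0$ is deterministic, $\lambda>0$ is known and $e$ is standard Gaussian white noise.
\end{assumption}

Only the projection of the data onto $\range(A)$ enters \eqref{eq:rg}, so an infinite-dimensional data space causes no difficulty. We do not require $b_0\in\range(A)$.

\begin{algo}\label{alg}
Fix $c,\alpha,\beta,\gamma_0>0$. For $k=1,2,\dots$, draw $x_k$ from \eqref{eq:rg} with $\gamma=\gamma_{k-1}$, and then draw $\gamma_k\sim\Gamma(\dim\F(x_k)+\alpha,\ f(x_k)/c+\beta)$.
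\end{algo}

For fixed data, $\dim\F(x_k)\le n$ and $f(x_k)$ is bounded in probability, uniformly in $\gamma_{k-1}$. The transition density of $(\gamma_k)$ is therefore bounded below on $[1,2]$. By Doeblin's theorem, the chain converges to a unique invariant distribution. A \emph{stationary sample} is obtained by drawing the data, then $\gamma$ from this invariant distribution, and then $x$ from \eqref{eq:rg}. Probabilities refer to all three draws.

\begin{definition}
The \emph{noise profile} of $(A,f)$ is
\[
\rho(t)=\E\max_{\|Ax\|\le1}\big\{\sqrt2\,\ip{e}{Ax}-tf(x)\big\},\qquad t>0.
\]
\end{definition}

Identify $\range(A)$ isometrically with $\R^n$. Let $K=\{p:\ip{p}{Ax}\le f(x)\text{ for all }x\}$, which is a symmetric polytope, and let $d_t(y)$ be the distance from $y$ to $tK$. By duality, $\rho(t)=\E\,d_t(\zeta)$ for $\zeta\sim\cN(0,2I_n)$. Such Gaussian distances are standard measures of complexity \cite{ALMT}. The function $d_t(y)$ is convex and nonincreasing in $t$ and $1$-Lipschitz in $y$. Also, $\rho\le\sqrt{2n}$.

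In this section and in the proofs of Section \ref{sec:hier} we use normalized variables. We put $u=\sqrt\lambda Ax$ and $f(u)=\max_{p\in K}\ip pu$, and we write $\gamma$ for $\gamma/\sqrt\lambda$ and $\beta$ for $\beta\sqrt\lambda$. This preserves the form of \eqref{eq:update}. The projection of $\sqrt\lambda\,b_0$ onto $\range(A)$ is denoted by $u_0$. The proximal operator $T_\gamma$ of $\gamma f$ is $1$-Lipschitz, and $u=T_\gamma(y)$ satisfies
\begin{equation}\label{eq:kkt}
y=u+\gamma p,\qquad p\in K,\qquad \ip pu=f(u),\qquad \|u\|=d_\gamma(y).
\end{equation}
For almost every $y$, the derivative of $T_\gamma$ is an orthogonal projection of rank $\dim\F(u)$. Indeed, $\R^n$ is the union of the finitely many convex sets $\F+\gamma\,\partial f_{\F}$, and the two summands have orthogonal direction spaces. This is the usual formula for degrees of freedom; see \cite{TT} and the discussion in \cite{PP}. We often use that
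\begin{equation}\label{eq:dual}
\ip yw\le d_t(y)\|w\|+tf(w)\qquad\text{for all }y,w\in\R^n,\ t>0.
\end{equation}

\begin{lemma}\label{lem:compare}
If $u=T_\gamma(y)$ and $v=T_{\gamma+2t}(y')$ with $t>0$, then
\[
\|u-v\|^2+2tf(v)\le d_t(y-y')^2+6tf(u).
\]
Furthermore, $\gamma\mapsto f(T_\gamma(y))$ is continuous and nonincreasing.
\end{lemma}

\begin{proof}
Let $p,p'$ correspond to $u,v$ in \eqref{eq:kkt}. Since $\ip p{u-v}\ge f(u)-f(v)\ge\ip{p'}{u-v}$, we have
\[
\|u-v\|^2\le\ip{y-y'}{u-v}+2t\big(f(u)-f(v)\big).
\]
Taking $y=y'$ gives the last claim. By \eqref{eq:dual}, the inner product is at most $\frac12d_t(y-y')^2+\frac12\|u-v\|^2+tf(u)+tf(v)$, which gives the first.
\end{proof}

The signal enters the estimates through $v_t=T_t(u_0)$ and the approximation functional
\[
\cK(t)=\min_v\Big\{\frac12\|v-u_0\|^2+tf(v)\Big\}=\int_0^tf(v_z)\,dz\le\frac12\|u_0\|^2.
\]

One iteration of Algorithm \ref{alg} can be written as follows. Let $Z\sim\cN(0,I_n)$ be the measurement noise, and let $\gamma>0$ be any random variable, which may depend on $Z$. Let the perturbation $W\sim\cN(0,I_n)$ be independent of $(Z,\gamma)$. Put
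\begin{equation}\label{eq:step}
\xi=Z+W,\quad u=T_\gamma(u_0+\xi),\quad D=\dim\F(u),\quad r=f(u)/c+\beta,\quad \gamma'=G/r,
\end{equation}
where $G\sim\Gamma(D+\alpha,1)$ given $(Z,\gamma,W)$.

The letter $C$ denotes positive constants that may change from line to line. They may depend on $c$, $\alpha$, on a tolerance $\delta$, and later on the parameters $\theta,M,\beta_0$ of Assumption \ref{as:power}. They do not otherwise depend on $n$, $K$, $u_0$, $\beta$ or the law of $\gamma$. Similarly, $\Lambda$ denotes a \emph{remainder}: a nonnegative random variable with $\prob(\Lambda>z)\le Ce^{-z/C}$ for all $z\geq0$. Constants, and sums and constant multiples of remainders, are remainders.

\begin{lemma}\label{lem:conc}
Let $0<\delta\le1/2$.
\begin{enumerate}
\item[(a)] If $\zeta\sim\cN(0,2I_n)$, then $|d_t(\zeta)-\rho(t)|\le\delta\rho(t)+\sqrt\Lambda$ simultaneously for all $t>0$.
\item[(b)] If $v$ is a function of $(Z,\gamma)$, then $|D-\ip W{u-v}|\le\delta\big(D+\|u-v\|^2\big)+\Lambda$. The tail bound on $\Lambda$ holds conditionally on $(Z,\gamma)$.
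\item[(c)] $|G-D|\le\delta D+\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For an integer $j\ge0$, consider the interval $\{t:j\le\rho(t)<j+1\}$, if it is nonempty. The supremum and the infimum of $d_t(\zeta)$ over this interval are monotone limits. They are thus $1$-Lipschitz in $\zeta$, with means in $[j,j+1]$. By Gaussian concentration \cite{BLM}, the probability that $|d_t(\zeta)-\rho(t)|>\delta\rho(t)+1+z$ for some $t$ is at most $\sum_j2e^{-(\delta j+z)^2/4}\le Ce^{-z^2/4}$.

(b) Condition on $(Z,\gamma)$ and put $w=u-v$. For $|\tau|\le1/2$, the map $W\mapsto W+\tau w$ is a bi-Lipschitz bijection of $\R^n$ with Jacobian determinant $(1+\tau)^D$. A change of variables gives $\E e^{X_\tau}=1$, where
\[
X_\tau=D\log(1+\tau)-\tau\ip Ww-\tfrac12\tau^2\|w\|^2
\ \ge\ \tau\big(D-\ip Ww\big)-\tau^2\big(D+\|w\|^2\big).
\]
Take $\Lambda=\max\{X_\delta,X_{-\delta},0\}/\delta$ and use Markov's inequality.

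(c) Argue in the same way from $\E[e^{\tau G}\mid D]=(1-\tau)^{-D-\alpha}\le e^{(\tau+\tau^2)(D+\alpha)}$.
\end{proof}

The change of variables in (b) is a form of the Steiner formula, as in \cite{MT}. Second moment versions of (b) can be found in \cite{BZ}.

\subsection{Sparsity}\label{sub:sparsity}

Put $S=\|u-u_0\|$ and $Q=S^2+\gamma f(u)$. We write $X\preceq Y$ if for every $\delta>0$ there are a constant $C$ and a remainder $\Lambda$ such that
\[
X\le Y+\delta Q+C\cK(\gamma)+\Lambda .
\]
We write $X\approx Y$ if $X\preceq Y$ and $Y\preceq X$. The next theorem is the precise form of \eqref{eq:intro}. It allows arbitrary dependence between $\gamma$ and the data, which is essential because the sampler reuses the same data at each iteration.

\begin{theorem}\label{thm:count}
In the setting of \eqref{eq:step}, we have $2D\approx Q$ and $2G\approx Q$. If, in addition, there are constants $\mu\in(0,1)$ and $\vartheta>0$ with
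\begin{equation}\label{eq:slope}
\rho(\mu t)\le\big(1+(1-\mu)\vartheta\big)\rho(t)+C\qquad\text{for all }t>0,
\end{equation}
then $(1+1/\vartheta)\,\gamma f(u)\preceq Q$, with constants that also depend on those in \eqref{eq:slope}.
\end{theorem}

\begin{proof}
Let $w=u-v_\gamma$. Then $\|w-(u-u_0)\|^2\le2\cK(\gamma)$ and $\gamma f(v_\gamma)\le\cK(\gamma)$. By \eqref{eq:kkt}, $\xi=u-u_0+\gamma p$. Hence
\begin{equation}\label{eq:xi}
d_\gamma(\xi)\le S\qquad\text{and}\qquad
\ip\xi w=\ip{u-u_0}w+\gamma f(u)-\gamma\ip p{v_\gamma}\approx Q.
\end{equation}

Suppose that $\rho(\mu t)\le k\rho(t)+C$ for all $t$, with constants $\mu$ and $k$. Let $\zeta\sim\cN(0,2I_n)$, with any dependence on the other variables. Lemma \ref{lem:conc}(a), applied to both $\zeta$ and $\xi$, gives $d_{\mu\gamma}(\zeta)\le(k+\delta)S+\sqrt\Lambda$ for any fixed $\delta>0$. It follows from \eqref{eq:dual} that
\begin{equation}\label{eq:zeta}
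\ip\zeta w\preceq kS^2+\mu\gamma f(u).
\end{equation}

Apply \eqref{eq:zeta} with $\mu=k=1$ to $\zeta=\xi\cos\phi\pm(Z-W)\sin\phi$, where $0<\phi<\pi/2$. Together with \eqref{eq:xi}, this gives
\[
|\ip{Z-W}w|\preceq\frac{1-\cos\phi}{\sin\phi}\,Q.
\]
Since $\phi$ is arbitrary, $\ip{Z-W}w\approx0$, and so $2\ip Ww\approx Q$. As $\|w\|^2\le2Q+4\cK(\gamma)$, Lemma \ref{lem:conc}(b) gives $2D\approx Q$. Part (c) then gives $2G\approx Q$.

Under \eqref{eq:slope}, apply \eqref{eq:zeta} with $\zeta=\xi$ to obtain
\[
S^2+\gamma f(u)\preceq\big(1+(1-\mu)\vartheta\big)S^2+\mu\gamma f(u).
\]
Thus $\gamma f(u)\preceq\vartheta S^2$, which is the last claim.
\end{proof}

Theorem \ref{thm:count} is informative when $Q$ is large compared with $\cK(\gamma)$. Otherwise we use the following cruder bounds, in which the signal does not appear.

\begin{proposition}\label{prop:crude}
For each fixed $t>0$,
\[
\tfrac1{12}\rho(3\gamma)^2-\Lambda\le D\le3\rho(t)^2+14\,tf(u)+\Lambda.
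\]
The tail bound on $\Lambda$ holds conditionally on $(Z,\gamma)$ and uniformly in $t$.
\end{proposition}

\begin{proof}
Note that $d_t(W)$ is a $1$-Lipschitz function of $W$ with mean $\rho(\sqrt2t)/\sqrt2$. We use Lemma \ref{lem:conc}(b) with $\delta=1/2$ twice.

First take $v=T_\gamma(u_0+Z)$ and $w=u-v$. By \eqref{eq:kkt}, $\ip Ww\ge\|w\|^2$ and $W\in w+2\gamma K$. Hence $3D\ge\|w\|^2-\Lambda\ge d_{2\gamma}(W)^2-\Lambda\ge\frac14\rho(3\gamma)^2-\Lambda$.

Next take $v=T_{\gamma+2t}(u_0+Z)$ and $w=u-v$. Lemma \ref{lem:compare} gives $\|w\|^2+2tf(v)\le d_t(W)^2+6tf(u)$. By \eqref{eq:dual}, it follows that $\ip Ww\le d_t(W)^2+4tf(u)$. Therefore
\[
D\le2\ip Ww+\|w\|^2+\Lambda\le3d_t(W)^2+14\,tf(u)+\Lambda,
\]
and $d_t(W)^2\le\rho(t)^2+\Lambda$.
\end{proof}

\section{The hierarchical sampler}\label{sec:hier}

We now study Algorithm \ref{alg} when the noise profile follows a power law until it saturates at the dimension of the problem. The assumption and the two theorems are stated in the original variables.

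\begin{assumption}\label{as:power}
There are $\theta,M,\beta_0>0$ such that $\beta\sqrt\lambda\ge\beta_0$ and, for all $t>0$,
\begin{equation}\label{eq:power}
M^{-1}\min\{t^{-\theta},\sqrt n\}-M\le\rho(t)\le M(1+t^{-\theta}).
\end{equation}
We write $q=2\theta$ and $c_*=2\theta/(1+\theta)$.
\end{assumption}

Having no formula for the invariant distribution, we use that a stationary chain crosses each level equally often in both directions:
\begin{equation}\label{eq:flux}
\prob(\gamma'\le t<\gamma)=\prob(\gamma\le t<\gamma').
\end{equation}
Proposition \ref{prop:crude}, applied at $t/(56c)$, and the upper bound in \eqref{eq:power} give
\begin{equation}\label{eq:Dup}
D+\alpha\le Ct^{-q}+tr/4+\Lambda
\end{equation}
for each fixed $t$, conditionally on $(Z,\gamma)$. This yields a lower bound on downward crossings that holds from every state.

\begin{lemma}\label{lem:return}
In the normalized variables, suppose that $\beta\ge\beta_0$ and that the upper bound in \eqref{eq:power} holds. Fix $t>0$ and let $B=1+t^{-q}$. Given $(Z,\gamma)$, with probability at least $1-\frac12e^{-\sqrt B}$,
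\[
\prob(\gamma'\le t\mid Z,\gamma,W)\ge\tfrac12\exp\Big(-C\sqrt{B\min\{B,D+\alpha\}}\Big).
\]
\end{lemma}

\begin{proof}
Put $k=D+\alpha$ and $z=tr$. Apply \eqref{eq:Dup} at $2^jt$ and take a union bound. With the stated probability,
\[
k\le B_j+2^jz/4\quad\text{for all }j\ge0,\qquad\text{where } B_j=C\big(2^{-jq}t^{-q}+\sqrt B+j\big).
\]
Let $J$ be the least nonnegative integer with $2^Jz\ge2k$. Rescaling the Gamma density and using Markov's inequality, the conditional probability of $G\le z$ is at least $2^{-Jk}$ times that of $G\le2^Jz$, hence at least $2^{-Jk-1}$.

It remains to bound $Jk$ when $J\ge1$. For $j<J$ we have $2^jz<2k$, so $k\le2B_j$. In particular $k\le C\min\{B,k\}$. Also $2^j\beta_0t\le 2^jz<4B_j\le C(B+j)$ and $1/t\le B^{1/q}$, so $J\le C(1+\log B)$. Consequently,
\[
Jk\le\sqrt k\sum_{j<J}\sqrt{2B_j}\le C\sqrt k\,\big(t^{-q/2}+JB^{1/4}+J^{3/2}\big)\le C\sqrt{B\min\{B,k\}}.\qedhere
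\]
\end{proof}

\subsection{Collapse}

\begin{theorem}\label{thm:collapse}
Let Assumption \ref{as:power} hold, where the lower bound in \eqref{eq:power} is only required at $t=n^{-1/q}$. Let $c<c_*$. There are $\varepsilon,C>0$, depending only on $c,\alpha,\theta,M,\beta_0$, with the following property. If $\lambda\|b_0\|^2\le\varepsilon n$, then a stationary sample $x$ satisfies
\[
\prob\Big(\dim\F(x)\ge\varepsilon n\ \text{ and }\ \lambda\|Ax-b_0\|^2\ge\varepsilon n\Big)\ge1-Ce^{-\varepsilon\sqrt n}.
\]
\end{theorem}

\begin{proof}
We may assume that $n$ is large, and we have $\|u_0\|^2\le\varepsilon n$. The constants below stay fixed as $\varepsilon$ decreases.

\emph{Step 1: a level where the profile is steep.} The condition $c<c_*$ means that $\frac c2(1+1/\theta)<1$. Since $(\mu-1)/(1-\mu^{-\theta})\to1/\theta$ as $\mu\downarrow1$, we can fix $\mu>1$ and $1<m<m_1<\mu^\theta$ such that
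\[
\kappa:=\frac c2\Big(1+\frac{(\mu-1)m}{m-1}\Big)<1.
\]
Let $t_j=\mu^jn^{-1/q}$. If $\rho(t_{j+1})>\rho(t_j)/m_1$ for all $j<J$, then \eqref{eq:power} gives
\[
m_1^{-J}\sqrt n/(2M)\le M+M\mu^{-J\theta}\sqrt n.
\]
This fails for a suitable constant $J$ and all large $n$. Let $\tau$ be the first $t_j$ with $\rho(t_{j+1})\le\rho(t_j)/m_1$. Then
\[
\rho(\mu\tau)\le\rho(\tau)/m_1,\qquad\rho(\tau)\ge\sqrt n/C,\qquad n/C\le\tau^{-q}\le n.
\]

\emph{Step 2: the chain rarely crosses $\tau$ upwards.} Let $\varphi(t)=d_t(u_0+\xi)$. By Lemma \ref{lem:conc}(a), if $\varepsilon$ is small, then outside an event of probability $Ce^{-n/C}$,
\[
\varphi(\tau)\ge\sqrt n/C\qquad\text{and}\qquad\varphi(\mu\tau)\le\varphi(\tau)/m.
\]
Suppose that this holds and that $\gamma\le\tau$. Then $\|u\|=\varphi(\gamma)\ge\sqrt n/C$. By \eqref{eq:kkt} and \eqref{eq:dual},
\begin{equation}\label{eq:tangent}
Q_0:=\|u\|^2+\gamma f(u)=\ip{u_0+\xi}u\le\varphi(t)\|u\|+tf(u)\qquad\text{for all }t>0.
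\end{equation}
Thus $-f(u)/\|u\|$ is a subgradient of the convex function $\varphi$ at $\gamma$. Since $\gamma\le\tau$,
\[
\frac{f(u)}{\|u\|}\ge\frac{\varphi(\tau)-\varphi(\mu\tau)}{(\mu-1)\tau}\ge\frac{(m-1)\,\varphi(\tau)}{m(\mu-1)\tau}.
\]
Inserting this into \eqref{eq:tangent} at $t=\tau$ gives $Q_0\le2\kappa\tau f(u)/c\le2\kappa\tau r$.

For any fixed $\delta>0$, Theorem \ref{thm:count} and $\cK\le\frac12\|u_0\|^2$ show that $2G$ and $2D$ differ from $Q_0$ by at most $\delta Q_0+C\|u_0\|^2+\Lambda$. Recall that $Q_0\ge n/C$. Take $\delta$ small and then $\varepsilon$ small. Outside a further event of probability $Ce^{-n/C}$, we get $2G\le Q_0/\kappa\le2\tau r$ and $D\ge n/C$. So there is a constant $C_1$ with
\begin{equation}\label{eq:barrier}
\prob(\gamma\le\tau<\gamma')+\prob(\gamma\le\tau,\ D<n/C_1)\le C_1e^{-n/C_1}.
\end{equation}

\emph{Step 3: sparse samples lead below $\tau$ more easily.} Apply Lemma \ref{lem:return} with $t=\tau$, so that $n/C\le B\le2n$. For any $\eta>0$,
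\[
\prob(\gamma'\le\tau<\gamma)\ge\tfrac12e^{-C_2\sqrt\eta\,n}\Big(\prob(\gamma>\tau,\ D+\alpha\le\eta n)-e^{-\sqrt B}\Big),
\]
where $C_2$ does not depend on $\eta$. Fix $\eta$ with $C_2\sqrt\eta\le1/(2C_1)$. By \eqref{eq:flux} and \eqref{eq:barrier}, we have $D\ge n/C$ with probability at least $1-Ce^{-\sqrt n/C}$.

Finally, Lemma \ref{lem:conc}(b) with $v=0$ gives $D\le2\|W\|\|u\|+\|u\|^2+\Lambda$, and $\prob(\|W\|>2\sqrt n)\le e^{-n/2}$. Hence $\|u\|\ge\sqrt n/C$ with probability of the same form. For small $\varepsilon$, this implies $\|u-u_0\|^2\ge\varepsilon n$.
\end{proof}

\subsection{Adaptation}

The benchmark for the next theorem is the best balance between approximation error, penalty and fitted noise,
\begin{equation}\label{eq:R}
R=\inf_{z\in\R^n,\ \gamma>0}\Big\{\frac\lambda2\|Az-b_0\|^2+\gamma\big(f(z)+\beta\big)+\Big(\frac{\lambda}{\gamma^2}\Big)^{\theta}\Big\}.
\end{equation}
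Algorithm \ref{alg} uses neither $b_0$ nor $\theta$.

\begin{theorem}\label{thm:oracle}
Let Assumption \ref{as:power} hold. Suppose that either $c\ge2$, or that $c>c_*$ and
\begin{equation}\label{eq:regular}
\rho(\mu t)\le\mu^{-\theta}\rho(t)+M\qquad\text{for all }t>0,\ \mu\in[\tfrac12,1].
\end{equation}
There are $\varepsilon,C>0$, depending only on $c,\alpha,\theta,M,\beta_0$, such that for every $s>R$ a stationary sample $x$ satisfies
\begin{equation}\label{eq:oracle}
\prob\Big(\lambda\|Ax-b_0\|^2+\dim\F(x)>Cs\Big)\le Cs^{-\varepsilon}.
\end{equation}
Alternatively, let Algorithm \ref{alg} start at $\gamma_0\le\gamma_s:=\sqrt\lambda\,s^{-1/q}$, and let $x$ be drawn uniformly from $x_1,\dots,x_T$. Then \eqref{eq:oracle} holds with $CT^{-1}\log(\gamma_s/\gamma_0)$ added to the right-hand side.
\end{theorem}

\begin{proof}
We may assume that $s$ is large. In the normalized variables, put
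\[
t_*=s^{-1/q},\qquad\ell=\log s,\qquad g(t)=f(v_t)+\beta,\qquad N(t)=\min\{t^{-q},n\}.
\]
The function $g$ is continuous and nonincreasing, and $s>R$ implies $\int_0^{t_*}g\le s$. Since $\lambda\|Ax-b_0\|^2\le S^2+2R$, it suffices to bound $Q+D$.

Both cases of the theorem fit \eqref{eq:step}. In the second case, for bounded $V\ge0$, a telescoping sum gives
\begin{equation}\label{eq:cesaro}
\E V(\gamma')-\E V(\gamma)\ge-V(\gamma_0)/T.
\end{equation}
In the stationary case the left-hand side vanishes, and terms containing $1/T$ are omitted below.

\emph{Step 1: an upper barrier.} For a large constant $L$, define
\[
t_1=\min\big\{t\ge t_*:\ t\,g(2t)\ge L(t^{-q}+\ell)\big\}.
\]
This exists because $g\ge\beta_0$. Suppose that $\gamma\le t_1$. Then $f(u)\ge f(T_{t_1}(u_0+\xi))$, so Lemma \ref{lem:compare} with $t=t_1/2$ gives $t_1f(v_{2t_1})\le d_{t_1/2}(\xi)^2+3t_1f(u)$. Hence
\[
t_1g(2t_1)\le Ct_1r+Ct_1^{-q}+\Lambda.
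\]
If also $\gamma'>t_1$, then \eqref{eq:Dup} gives $t_1r<G\le2D+\Lambda\le t_1r/2+Ct_1^{-q}+\Lambda$. So an upward crossing of $t_1$ forces $L(t_1^{-q}+\ell)\le Ct_1^{-q}+\Lambda$, with constants independent of $L$.

By Lemma \ref{lem:return}, $\prob(\gamma'\le t_1\mid Z,\gamma)\ge\frac14\exp(-C(1+t_1^{-q}))$. By \eqref{eq:cesaro} with $V=1_{(t_1,\infty)}$, downward crossings are no more likely than upward ones. Therefore
\[
\prob(\gamma>t_1)\le C\exp\big(Ct_1^{-q}-L(t_1^{-q}+\ell)/C\big).
\]
Fix $L$ so large that this is at most $C/s$.

\emph{Step 2: estimates below the barrier.} We have $t_1\le C\ell$, and the definition of $t_1$ gives
\[
\int_0^{2t_1}g\le2s+2L\int_{t_*}^{t_1}(t^{-q}+\ell)\,\frac{dt}t\le Cs.
\]
For $\gamma\le t_1$, it follows that $\cK(\gamma)+\gamma g(\gamma/2)\le Cs$. We also have $\gamma g(\gamma/2)\le C(\gamma^{-q}+\ell)$. This follows from the definition of $t_1$ if $\gamma\ge4t_*$, and from $s\le C\gamma^{-q}$ otherwise. Lemma \ref{lem:compare}, applied to $v_{\gamma/2}$ and $u$ with $t=\gamma/4$, gives
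\[
\|u-v_{\gamma/2}\|^2+\tfrac12\gamma f(u)\le d_{\gamma/4}(\xi)^2+\tfrac32\gamma f(v_{\gamma/2}).
\]
Here $d_{\gamma/4}(\xi)^2\le CN(\gamma)+\Lambda$ by Lemma \ref{lem:conc}(a). Using Theorem \ref{thm:count} for $D$, we conclude that on $\{\gamma\le t_1\}$,
\begin{equation}\label{eq:below}
Q+D+\gamma r\le C\big(N(\gamma)+s\big)+\Lambda,\qquad\gamma r\le C(\gamma^{-q}+\ell)+\Lambda.
\end{equation}
Moreover, \eqref{eq:xi}, Lemma \ref{lem:conc}, Proposition \ref{prop:crude} and the lower bound in \eqref{eq:power} give, for all $\gamma$,
\begin{equation}\label{eq:lower}
\min\{Q,D,G\}\ge N(\gamma)/C-\Lambda.
\end{equation}
By \eqref{eq:below}, it remains to show that $N(\gamma)\le Cs$ with the required probability.

\emph{Step 3: small values of $\gamma$ increase.} Condition \eqref{eq:slope} holds with some $\mu$ and $\vartheta$ such that $c(1+1/\vartheta)>2$. Indeed, if $c\ge2$, then any $\vartheta$ will do, and \eqref{eq:power} and $\rho\le\sqrt{2n}$ give $\rho(t/2)\le C\rho(t)+C$. Otherwise take $\vartheta$ slightly above $\theta$ and $\mu$ close to one in \eqref{eq:regular}.

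For $\gamma\le t_*$ we have $\cK(\gamma)+\beta\gamma\le s$, so Theorem \ref{thm:count} gives
\[
2G\ge(1-\delta)Q-Cs-\Lambda,\qquad c(1+1/\vartheta)\,\gamma r\le(1+\delta)Q+Cs+\Lambda.
\]
Fix $\delta$ small. By \eqref{eq:lower}, there are constants $L_2\ge1$ and $\nu\in(0,1]$ such that, outside an event of probability $Ce^{-s/C}$,
\[
N(\gamma)\ge L_2s\quad\text{implies}\quad\gamma'/\gamma=G/(\gamma r)\ge1+\nu.
\]
If $n<L_2s$, then $N(\gamma)\le L_2s$ always, and we are done. So assume that $n\ge L_2s$ and put $t_2=(L_2s)^{-1/q}$. The implication then applies to all $\gamma\le t_2$, and $N(\gamma)=\gamma^{-q}$ for $\gamma\ge t_2$.

\emph{Step 4: larger values of $\gamma$ do not overshoot.} Let $t_3=s^{-1/(2q(1+q))}$, so that $t_3^{-q}\ge\ell$. Discard the event that a remainder in \eqref{eq:below} or \eqref{eq:lower} exceeds a small constant multiple of $t_3^{-q}$. Its probability is at most $C/s$.

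If $t_2\le\gamma\le\min\{t_1,t_3\}$, then $G\ge\gamma^{-q}/C$ and $\gamma r\le C\gamma^{-q}$. Thus $\gamma'\ge t_2/C_3$ for a constant $C_3\ge1$. Put $t_0=t_2/(2C_3)$.

If $t_3\le\gamma\le t_1$, then $r\le Ct_3^{-1-q}=Cs^{1/(2q)}$. So $\gamma'<2t_0$ requires $G\le Cs^{-1/(2q)}$. Since $G$ stochastically dominates $\Gamma(\alpha,1)$, this has probability at most $Cs^{-\alpha/(2q)}$.

Together with Steps 1 and 3, this shows that for some $\varepsilon_1>0$, the event
\[
\mathcal B=\big\{\gamma'<(1+\nu)\min\{\gamma,t_0\}\big\}
\]
has probability at most $Cs^{-\varepsilon_1}$.

\emph{Step 5: conclusion.} Let $V(t)=\log_+(t_0/t)$ and $\Delta=V(\gamma')-V(\gamma)$. Outside $\mathcal B$ we have $\Delta\le0$, and even $\Delta\le-\log(1+\nu)$ if $\gamma\le t_0/2$. The positive part of $\Delta$ is $\Delta_+=\log_+(\min\{\gamma,t_0\}\,r/G)$. We claim that
\[
\min\{\gamma,t_0\}\,r\le C(D+s)+\Lambda.
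\]
For $\gamma\le t_0$, this follows from \eqref{eq:below} and \eqref{eq:lower}. For $\gamma>t_0$, use that $r$ is nonincreasing in $\gamma$ for fixed $\xi$, and apply \eqref{eq:below} at $t_0$. Hence
\[
\Delta_+\le\log(Cs+\Lambda)+\log_+\big((D+\alpha)/G\big).
\]
Chernoff's bound gives $\prob(G\le z(D+\alpha))\le(ez)^\alpha$ for $z\le1/e$. Thus $\E\Delta_+^2\le C\ell^2$, and the Cauchy--Schwarz inequality gives $\E\Delta_+\le C\ell s^{-\varepsilon_1/2}$.

Apply \eqref{eq:cesaro} to $\min\{V,j\}$ and let $j\to\infty$. By Fatou's lemma, $\E\Delta_-\le\E\Delta_++V(\gamma_0)/T$. Therefore
\[
\prob(\gamma\le t_0/2)\le\prob(\mathcal B)+\frac{\E\Delta_-}{\log(1+\nu)}\le Cs^{-\varepsilon_1/3}+\frac CT\log\frac{t_*}{\gamma_0}.
\]
Since $N(\gamma)\le Cs$ for $\gamma>t_0/2$, the proof is complete.
\end{proof}

\section{Application to linear inverse problems}\label{sec:app}

We consider two families of problems. In both, $\beta\sqrt\lambda\ge\beta_0$, and all constants are independent of $n$.

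\subsection{The lasso}

For diagonal operators the two theorems meet at the same threshold.

\begin{corollary}\label{cor:lasso}
Let $A=\operatorname{diag}(j^{-a})_{j=1}^n$ with $a>0$, let $f(x)=\|x\|_1$, and put $\theta=1/(2a)$. If $c<2/(1+2a)$, the conclusion of Theorem \ref{thm:collapse} holds. If $c>2/(1+2a)$, the conclusion of Theorem \ref{thm:oracle} holds.
\end{corollary}

\begin{proof}
Here $K=\prod_j[-j^a,j^a]$. Let $\psi(t)=\E(|\zeta_1|-t)_+^2$, which is decreasing with $\psi(0)=2$. Then $\E\,d_t(\zeta)^2=\sum_{j\le n}\psi(tj^a)$ lies between $I(t)-2$ and $I(t)$, where
\[
I(t)=\int_0^n\psi(tz^a)\,dz=t^{-1/a}\int_0^{nt^{1/a}}\psi(z^a)\,dz.
\]
The variance of $d_t(\zeta)$ is at most $2$ by the Gaussian Poincar\'e inequality, so $\rho\le\sqrt I\le\rho+2$. The function $I(t)$ is comparable to $\min\{t^{-1/a},n\}$, and $I(\mu t)\le\mu^{-1/a}I(t)$ for $\mu\le1$. This gives \eqref{eq:power} and \eqref{eq:regular}, and $c_*=2/(1+2a)$.
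\end{proof}

In particular, take $c=1$, fix $\lambda$ and $\beta$, and let $n\to\infty$ with $\|b_0\|$ bounded. Then $R$ is bounded. The number of nonzero entries of a stationary sample is bounded in probability if $a>1/2$, and is proportional to $n$ if $a<1/2$.

\subsection{Total variation}

Let $\Omega=(0,1)^d$. For a dyadic mesh size $h$, let $X_h$ be the space of functions that are constant on each of the $n=h^{-d}$ pixels. We use the anisotropic total variation
\[
f(x)=\TV(x)=h^{d-1}\sum_{i\sim j}|x_i-x_j|,
\]
where the sum is over pairs of neighboring pixels. Its value does not change when $x$ is viewed on a finer mesh, and $\dim\F(x)$ is the number of connected flat regions of $x$ \cite[Section 4]{EDA}. Let $\|x\|_{-a}$ be the $H^{-a}(\R^d)$ norm of the extension of $x$ by zero.

\begin{assumption}\label{as:smooth}
There are $a\ge0$ and $M_0\ge1$, independent of $h$, such that
\[
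M_0^{-1}\|x\|_{-a}\le\|Ax\|\le M_0\|x\|_{-a}\qquad\text{for all }x\in X_h.
\]
\end{assumption}

Denoising has $a=0$. The X-ray transform with complete data in $L^2$ has $a=1/2$ in every dimension $d\ge2$ \cite[Theorem II.5.1]{Natterer}. The assumption persists if the data are averaged over sufficiently small bins, depending on $h$.

\begin{theorem}\label{thm:tv}
Let $f=\TV$ and let Assumption \ref{as:smooth} hold. The following statements hold with constants that depend only on $d,a,M_0,c,\alpha,\beta_0$.
\begin{enumerate}
\item[(a)] If $c<\min\{2,\,d/(1+a)\}$, then the conclusion of Theorem \ref{thm:collapse} holds. This includes the original sampler, $c=1$, whenever $a<d-1$.
\item[(b)] If $c\ge2$ and $a>d/2-1$, then the conclusion of Theorem \ref{thm:oracle} holds with $\theta=d/(2+2a-d)$, and
\begin{equation}\label{eq:Rtv}
R\le C\inf_{z\in X_h}\Big\{\lambda\|Az-b_0\|^2+\big(\lambda(\TV(z)+\beta)^2\big)^{d/(2+2a+d)}\Big\}.
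\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $a'\ge a$ with $c<d/(1+a')<2$. By Lemma \ref{lem:profile}, the seminorm $\kappa\TV$ satisfies the profile conditions of Theorem \ref{thm:collapse} with $c_*=d/(1+a')$, for some $\kappa\ge1/C$. Replacing $(f,\beta,\gamma)$ by $(\kappa f,\kappa\beta,\gamma/\kappa)$ does not change the samples of Algorithm \ref{alg}, so the claim follows.

(b) Apply Lemma \ref{lem:profile} with $a'=a$, and minimize over $\gamma$ in \eqref{eq:R}.
\end{proof}

For $d\ge2$ and any $c<2$, there is an $a>d/2-1$ with $c<d/(1+a)$. So $c=2$ is the smallest divisor for which part (b) holds for all these operators. The oracle inequality implies adaptation to unknown smoothness.

\begin{corollary}\label{cor:rate}
Let $c=2$ and $d/2-1<a\le1$, and suppose that Assumption \ref{as:smooth} holds on all of $L^2(\Omega)$. Let $b_0=Ax_0$ with $\|x_0\|_{H^\sigma(\Omega)}\le M_1$, where $0<\sigma\le1$. Fix $\alpha$ and $\beta$. Then a stationary sample satisfies
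\[
\|A(x-x_0)\|^2\le C\lambda^{-\frac{2\sigma+2a}{2\sigma+2a+d}}\qquad\text{and}\qquad\dim\F(x)\le C\lambda^{\frac d{2\sigma+2a+d}}
\]
with probability tending to one as $\lambda\to\infty$, uniformly in $x_0$ and in $h\le\lambda^{-1/(2\sigma+2a+d)}$. Here $C$ may also depend on $\sigma,M_1,\beta$.
\end{corollary}

\begin{proof}
Let $H\geq h$ be the largest dyadic number not exceeding $\lambda^{-1/(2\sigma+2a+d)}$. Let $P$ be the $L^2$ projection onto $X_H$, and put $z=Px_0$. Interpolation between $L^2$ and $H^1$ gives $\|x_0-z\|_{L^2}\le CH^\sigma$ and $\TV(z)\le CH^{\sigma-1}$. Since $\ip{x_0-z}\phi=\ip{x_0-z}{\phi-P\phi}$ and $a\le1$, we also have $\|x_0-z\|_{-a}\le CH^{\sigma+a}$. By \eqref{eq:Rtv}, $R\le CH^{-d}$. Apply \eqref{eq:oracle} with $s$ a large multiple of $H^{-d}$.
\end{proof}

This is the minimax rate for the loss $\|A(x-x_0)\|^2$, by the usual argument. Placing one smooth bump in each cube of side $H$ shows that the image of the Sobolev ball under $A$ contains a Euclidean ball of dimension $H^{-d}$ and squared radius of order $H^{-d}/\lambda$. On such a ball, no estimator has a worst-case error of smaller order. For planar tomography and $\sigma=1$, the modified sampler has squared error $O(\lambda^{-3/5})$ and uses $O(\lambda^{2/5})$ flat regions, however fine the mesh is.

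\section{Conclusions and Further Research}

The hierarchical sampler of \cite{EDA} compares the dimension of a face with the value of the penalty. We have shown that this comparison is affected by the doubled noise variance in the perturbed data. With a known noise level, the original update drives total variation denoising and complete-data tomography in dimension $d\ge2$ to overfit on fine meshes. Replacing $f(x)$ by $f(x)/2$ in the update costs nothing, and it gives a mesh-independent oracle inequality whenever the noise profile follows a two-sided power law. This covers planar tomography. It does not cover planar denoising or three-dimensional X-ray tomography, where $a=d/2-1$.

Several cases remain open. We have not treated the joint update of $\lambda$, nonnegativity constraints, operators with a null space, or severely ill-posed problems. In particular, the one-dimensional deblurring experiment in \cite{EDA}, where the sampler behaves well, lies outside our theorems. For total variation with $c=1$ and $a>d-1$, stability would follow from \eqref{eq:regular}, which we have not verified. Theorem \ref{thm:collapse} concerns the invariant distribution, and it does not say how quickly a run from a good starting value collapses. Finally, our error bounds are in the data norm and do not address the coverage of credible intervals.

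\appendix
\section{The noise profile of total variation}

We use one result on entropy numbers \cite[Section 3.3]{ET}. On a ball in $\R^d$, if $1+a'>d/2$, then the $k$th entropy number of the embedding $B^1_{1,\infty}\hookrightarrow H^{-a'}$ is at most $Ck^{-(1+a')/d}$. Extension by zero maps $BV(\Omega)$ boundedly into $BV(\R^d)\subset B^1_{1,\infty}(\R^d)$. Taking a ball that contains $\overline\Omega$, it follows that the unit ball of $BV(\Omega)$ can be covered by $\exp(C\epsilon^{-d/(1+a')})$ balls of radius $\epsilon$ in $\|\cdot\|_{-a'}$.

\begin{lemma}\label{lem:profile}
Under Assumption \ref{as:smooth}, let $a'\ge a$ with $a'>d/2-1$, and put $\theta=d/(2+2a'-d)$. There are $C_0$ and $M$, depending only on $d,a,a',M_0$, such that the following holds for $\kappa=h^{a-a'}/C_0$. The noise profile of $(A,\kappa\TV)$ satisfies the upper bound in \eqref{eq:power} for all $t$, and the lower bound at $t=n^{-1/(2\theta)}$. If $a'=a$, then the noise profile of $(A,\TV)$ satisfies both bounds for all $t$.
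\end{lemma}

\begin{proof}
Let $\rho$ be the profile of $(A,\kappa\TV)$. Fix $\chi\in C_c^\infty(\Omega)$ with $\int\chi=1$.

\emph{Lower bound.} Let $H\in[h,1]$ be dyadic and $x\in X_H$. Let $\phi$ be the function that, on each cube of side $H$, equals the value of $x$ times a copy of $\chi$ dilated to that cube. Then $\ip x\phi=\|x\|_{L^2}^2$ and $\|\phi\|_{H^a}\le CH^{-a}\|x\|_{L^2}$. This proves the inverse inequality
\begin{equation}\label{eq:inverse}
\|x\|_{L^2}\le CH^{-a}\|x\|_{-a},
\end{equation}
and the same holds with $a'$ in place of $a$. Hence $\TV(x)\le2dH^{-1}\|x\|_{L^2}\le\frac12C_0H^{-1-a}\|Ax\|$, which defines $C_0$. A $k$-dimensional $\cN(0,2I)$ vector has expected norm at least $\sqrt k$. Restricting the maximum in the definition of $\rho$ to $X_H$ therefore gives
\[
\rho(t)\ge H^{-d/2}-\tfrac12t\,h^{a-a'}H^{-1-a}.
\]
For $H=h$ and $t=n^{-1/(2\theta)}=h^{1+a'-d/2}$, the right-hand side equals $\frac12\sqrt n$. If $a'=a$ and $t\le1$, take the smallest dyadic $H\in[h,1]$ with $t\le H^{1+a-d/2}$. This gives $\rho(t)\ge\min\{t^{-\theta},\sqrt n\}/C$. For $t>1$ the lower bound is trivial when $M\ge1$.

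\emph{Upper bound.} Put $p=d/(1+a')<2$, so that $\theta=p/(2-p)$. Define
\[
\omega(L)=\max\big\{\ip\zeta{Ax}:\ x\in X_h,\ \|Ax\|\le1,\ \kappa\TV(x)\le L\big\}.
\]
Write such an $x$ as $\bar x+x'$, where $\bar x=\ip x\chi$ is a constant. Then $|\bar x|\le C$ and $\|Ax'\|\le C$, and the Poincar\'e inequality gives $\|x'\|_{BV}\le CL/\kappa$. By interpolation and \eqref{eq:inverse} with $a'$,
\[
\|Av\|\le M_0\|v\|_{-a}\le C\kappa\|v\|_{-a'}\qquad\text{for }v\in X_h.
\]
So the vectors $Ax'$ can be covered by $\exp(C(L/\epsilon)^p)$ balls of radius $\epsilon$. Since $p<2$, Dudley's entropy integral \cite{BLM} gives $\E\,\omega(L)\le C(1+L^{p/2})$.

For $t\le1$, take $L=C't^{-2/(2-p)}$ with $C'$ so large that $2\E\,\omega(L)\le tL$. With probability at least $1/2$, we then have $\omega(L)\le tL$. On this event, scaling shows that $\ip\zeta{Ax}\le t\kappa\TV(x)$ whenever $\|Ax\|\le1$ and $\kappa\TV(x)\ge L$. Thus $d_t(\zeta)\le tL=C't^{-\theta}$ with probability at least $1/2$. The variance of $d_t(\zeta)$ is at most $2$, so $\rho(t)\le C't^{-\theta}+2$. For $t>1$, use that $\rho$ is nonincreasing.

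If $a'=a$, then $\kappa$ is a constant, and removing it only changes $M$.
\end{proof}

\end{document}
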